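# Characterization of connected groups of optimal transport maps up to ⌊d/2⌋ parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit formulas for Wasserstein barycenters in deformable models usually rest on the assumption that the deformations form a group of optimal transport maps. We describe the connected groups of smooth optimal maps in every dimension $d$, whether they are finite- or infinite-dimensional. Near each point of a dense open set, once at most $\lfloor d/2\rfloor$ real parameters are frozen, the group acts by increasing functions of one variable in the normal coordinates of a submanifold with flat normal bundle. The subgroup obtained by freezing contains all commutators. For real-analytic groups on $\mathbb R^d$ the conclusion is global: this subgroup lies in a group whose orbits are closed under barycenters. The bound $\lfloor d/2\rfloor$ is attained for every $d$.

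## 1 Introduction

A barycenter of a random probability measure $\boldsymbol\mu$ on $\mathbb R^d$ is a minimizer of
$$J(\nu)=\tfrac12\,\mathbb E\,W_2^2(\nu,\boldsymbol\mu),$$
where $W_2$ is the quadratic Wasserstein distance [2]. In a deformable model, one observes copies of $\boldsymbol\mu=\mathbf T\#\mu_0$, where $\mu_0$ is an unknown template and $\mathbf T$ is a random diffeomorphism. Let $\bar T=\mathbb E\,\mathbf T$. Bigot and Klein [6] proved, under regularity assumptions, that the barycenter is $\bar T\#\mu_0$ as soon as $\mathbf T\circ\bar T^{-1}$ is the gradient of a convex function. For increasing maps of the real line this condition is automatic. For $d\ge2$ it is restrictive, because optimal maps are not stable under composition.

### 1.1 Admissible groups of deformations

Adapting the terminology of Boissard, Le Gouic and Loubes [8], we call a group of diffeomorphisms *admissible* if all its elements are gradients of convex functions. The usual examples are the homotheties, the maps $(h_1(x_1),\dots,h_d(x_d))$ and the radial maps.

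These examples have a common form. Let $S$ be a connected submanifold of codimension $k\in\{0,\dots,d\}$. Let $\xi_1,\dots,\xi_k$ be orthonormal normal fields that are *parallel*, meaning that their derivatives along $S$ are tangent to $S$. Put
$$\Phi(p,t)=p+\sum_{j=1}^k t_j\xi_j(p),\qquad p\in S,\ t\in\mathbb R^k .$$
We call $\Phi$ a *normal chart* if it maps $S\times(-\varepsilon,\varepsilon)^k$ diffeomorphically onto an open set. A map $g$ is *coordinatewise* in this chart if, on $S\times(-\varepsilon,\varepsilon)^k$,
$$g(\Phi(p,t))=\Phi\big(p,h_1(t_1),\dots,h_k(t_k)\big)\tag{1.1}$$
for some increasing functions $h_j$. For such maps, transport reduces to $k$ problems on the line.

This paper asks whether admissibility allows anything else. A related question is whether an admissible model can be enlarged so as to contain its own barycenters.

### 1.2 Main results of the paper

Let $G$ be a connected admissible group. We do not assume that $G$ is finite-dimensional, transitive or stable under averaging. Informally, we prove the following.

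- **Local structure (Theorem 5.1).** Near each point of a dense open set, a normal subgroup of codimension at most $\lfloor d/2\rfloor$, with abelian quotient, is coordinatewise in a single normal chart.
- **Global structure (Theorem 5.2).** If $G$ is real-analytic on $\mathbb R^d$, this subgroup lies in a convex admissible group. Among closed groups of homeomorphisms, the convex groups of optimal maps are exactly those whose orbits are closed under barycenters (Proposition 2.1).
- **Sharpness (Proposition 3.1).** There is an analytic admissible group of dimension $\lfloor d/2\rfloor$ in which only the identity belongs to a convex group of optimal maps.

Thus admissible groups need not reduce to one-dimensional transport, but their nonparametric part and their noncommutative part always do. The proof regards the eigenvalues of the Jacobians as positive linear functionals on the span of $G$. Positivity on the whole group is essential, since the statement is false for local groups (Section 7).

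### 1.3 Related results in the literature

Admissible families, also called compatible families, are used for template estimation in [8], for Fréchet means in [12, Section 2.3], and for barycentric coding in [14]. These works give examples of such families. Aldroubi, Li and Rohde [4] show that only homotheties can be composed with every optimal map without losing optimality. They also construct a larger planar family and point out the role of convex groups. The failure of composition in general is studied in [1, 11], and the closure of location-scatter families under barycenters in [3]. We know of no earlier structure theorem for general admissible groups when $d\ge2$.

Several of our tools are classical. Maps with commuting symmetric Jacobians are the Combescure transformations of [9, 10]. Lemma 4.1(a)–(c) contains the usual identities for Codazzi tensors [5, Chapter 16]. Lemma 4.6 uses the Blaschke curvature of a planar web [7]. The duality argument in Proposition 2.1 comes from [2, 6].

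### 1.4 Organisation of the paper

Section 2 gives the definitions and the link with barycenters. Section 3 presents the example that shows sharpness. Section 4 studies the eigenvalues by duality, and Section 5 proves the main theorems. Section 6 applies them to deformable models, and Section 7 discusses their limits.

## 2 Admissible groups and barycenters

### 2.1 Definitions and notation

Let $\Omega\subset\mathbb R^d$ be open and convex. A $C^\infty$ diffeomorphism of $\Omega$ is *optimal* if its Jacobian is everywhere symmetric and positive definite. Throughout, $G$ is a group of optimal diffeomorphisms of $\Omega$.

An *isotopy* is a family $g_t\in G$, indexed by an open interval containing $0$, such that $g_0=\mathrm{id}$ and $(t,x)\mapsto g_t(x)$ is smooth. We assume that $G$ is *connected*, in the sense that each of its elements lies on an isotopy. We call $G$ *analytic* if this holds with isotopies that are real-analytic in $(t,x)$. For analytic groups, only such isotopies are used. Groups generated by flows are connected, and so are convex groups, by the isotopy $\cos^2 t\,\mathrm{id}+\sin^2 t\,g$.

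The *velocity* of an isotopy is $X_t=(Dg_t)^{-1}\partial_tg_t$. For every smooth map $\Psi$,
$$\partial_t(\Psi\circ g_t)=D(\Psi\circ g_t)\,X_t.\tag{2.1}$$
Let $\mathfrak g$ be the set of initial velocities $X_0$. It is a vector space, and it is stable under $\mathrm{Ad}_gX=(Dg\,X)\circ g^{-1}$ for $g\in G$. Since $s\mapsto g_t^{-1}g_{t+s}$ is an isotopy, every $X_t$ belongs to $\mathfrak g$. The same remark gives the following principle.

**(C)** A subgroup that contains, for every isotopy, the elements $g_t$ with $t$ small is equal to $G$.

Finally, a smooth map of the form (1.1) has a symmetric Jacobian in the chart. Indeed, the operators $B_j=d\xi_j$ on $T_pS$ are symmetric, and they commute by the Ricci equation. Differentiating (1.1) gives
$$Dg\,\xi_j=h_j'(t_j)\,\xi_j,\qquad Dg|_{T_pS}=\Big(I+\sum_j h_j(t_j)B_j\Big)\Big(I+\sum_j t_jB_j\Big)^{-1}.\tag{2.2}$$

### 2.2 Freezing parameters

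A *parameter* of $G$ is a nonzero linear form on $\mathfrak g$ that is $\mathrm{Ad}$-invariant and has the form $X\mapsto\langle X(x),e\rangle$ for some $x\in\Omega$ and $e\in\mathbb R^d$. Let $\tau=(\tau_1,\dots,\tau_r)$ be linearly independent parameters. We write $G_\tau$ for the set of elements that lie on an isotopy with $\tau(X_t)=0$ for all $t$. If $r=0$, then $G_\tau=G$. If $G$ is a Lie group, then $G_\tau$ is a connected subgroup of codimension $r$.

**Lemma 2.1.** *The set $G_\tau$ is a normal subgroup. There is a smooth family $\sigma(a)\in G$, defined for $a$ near $0\in\mathbb R^r$, such that $a\mapsto\sigma(a)G_\tau$ extends to a homomorphism from $\mathbb R^r$ onto $G/G_\tau$. In particular, $G_\tau$ contains all commutators.*

*Proof.* To an isotopy associate the curve $s_g(t)=\int_0^t\tau(X_u)\,du$. By $\mathrm{Ad}$-invariance, $s_g$ is additive under composition of isotopies and is unchanged by conjugation. After rescaling time, this shows that $G_\tau$ is a normal subgroup.

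Choose isotopies $\gamma_1,\dots,\gamma_r$ whose initial velocities are dual to $\tau$. The map $b\mapsto a=\sum_js_{\gamma_j}(b_j)$ is a local diffeomorphism at $0$, and we set $\sigma(a)=\gamma_1(b_1)\cdots\gamma_r(b_r)$. For any isotopy, $\tau$ vanishes on the velocity of $\sigma(s_g(t))^{-1}g_t$. Hence $g_t\in\sigma(s_g(t))G_\tau$ as long as $s_g$ stays near $0$.

Taking $g_t=\sigma(ta)\sigma(ta')$ shows that $a\mapsto\sigma(a)G_\tau$ is a local homomorphism. It extends to $\mathbb R^r$ by $a\mapsto\sigma(a/n)^nG_\tau$ with $n$ large, and it is onto by (C). ∎

### 2.3 Models that are closed under barycenters

We use the standard facts on cyclical monotonicity and optimal plans in [13]. We also use Minty's theorem: if $h:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, then $(1-s)\mathrm{id}+sh$ is a homeomorphism for $0\le s<1$.

**Proposition 2.1.** *Let $H$ be a closed subgroup of the homeomorphism group of $\mathbb R^d$, for locally uniform convergence. The following are equivalent.*

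*(a) For every $h\in H$ and every smooth compactly supported probability density $\mu_0$, the barycenter of $\mu_0$ and $h\#\mu_0$ with equal weights lies in the orbit $H\#\mu_0$.*

*(b) The group $H$ is convex, and its elements are gradients of convex functions.*

*In that case, let $\mathbf T$ be a random element of $H$ with $\mathbb E\sup_{|x|\le R}|\mathbf T(x)|^2<\infty$ for all $R$. Then $\bar T\in H$, and $\bar T\#\mu_0$ is the unique barycenter of $\mathbf T\#\mu_0$ for every compactly supported $\mu_0$.*

*Proof.* Assume (b), and write $\mathbf T=\nabla\boldsymbol\varphi$ with $\boldsymbol\varphi(0)=0$. Since $\mathbf T$ is bijective, $\boldsymbol\varphi$ is strictly convex and superlinear. So is $\mathbb E\boldsymbol\varphi$, by Fatou's lemma and the bound $\boldsymbol\varphi(x)\ge-|\mathbf T(0)||x|$. Hence $\bar T$ is a homeomorphism, and it lies in $H$ by the law of large numbers.

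We may therefore write $\mathbf T\circ\bar T^{-1}=\nabla\boldsymbol\psi$, with $\boldsymbol\psi$ convex and $\boldsymbol\psi(0)=0$. Then $\mathbb E\boldsymbol\psi(x)=|x|^2/2$. For $\boldsymbol\mu=\mathbf T\#\mu_0$ and any $\nu$ with a finite second moment, Young's inequality gives
$$\tfrac12W_2^2(\nu,\boldsymbol\mu)\ge\int\big(\tfrac12|x|^2-\boldsymbol\psi\big)d\nu+\int\big(\tfrac12|y|^2-\boldsymbol\psi^*\big)d\boldsymbol\mu .$$
Equality holds exactly when $\nabla\boldsymbol\psi\#\nu=\boldsymbol\mu$, that is, when $\nu=\bar T\#\mu_0$. The first integral has expectation zero. This proves the last assertion, and hence (a).

Assume (a). Fix $h\in H$, distinct points $x_1,\dots,x_n$, and distinct positive weights $w_i$ with sum $1$. Let $\mu_\epsilon$ be a smooth density whose support is the union of the balls $\bar B(x_i,\epsilon)$, with masses $w_i$. Let $\gamma_\epsilon$ be the optimal plan from $\mu_\epsilon$ to $h\#\mu_\epsilon$. Its image under $(x,y)\mapsto(x+y)/2$ is the barycenter, so it equals $h_\epsilon\#\mu_\epsilon$ for some $h_\epsilon\in H$.

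The connected sets $h_\epsilon(\bar B(x_i,\epsilon))$ lie in shrinking neighbourhoods of a finite set. Along a subsequence they converge to points $z_i$, and $\gamma_\epsilon$ converges to an optimal plan $\gamma$ between $\sum w_i\delta_{x_i}$ and $\sum w_i\delta_{h(x_i)}$. The midpoint map is injective on the monotone set $\operatorname{supp}\gamma$, so $\gamma$ has at most $n$ atoms. As the weights are distinct, $\gamma$ matches $x_i$ with $h(x_i)$, and $z_i=m(x_i)$ with $m=(\mathrm{id}+h)/2$. Thus $h$ is cyclically monotone. Being continuous, it is the gradient of a convex function.

We also obtain a sequence $h_n\in H$ converging to $m$ on a countable dense set $D$. For $p\in D$ we have $\langle h_n(x)-h_n(p),x-p\rangle\ge0$. Taking for $p$ the vertices of large simplices shows that $(h_n)$ is locally bounded. If $x_n\to x$ and $h_n(x_n)\to y$ along a subsequence, then $\langle y-m(p),x-p\rangle\ge0$ for all $p$, which forces $y=m(x)$. The convergence is therefore locally uniform, and $m\in H$. By right composition, $H$ is stable under midpoints, and closedness gives convexity. ∎

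## 3 An admissible flow that cannot be averaged

On $\mathbb R^2$, let $p(x)=\frac14\big(x_1^4+(x_1+x_2)^4\big)$. The map $\Psi=\mathrm{id}+\nabla p$ is an analytic diffeomorphism. For $c>0$, define $g_c$ by $g_c(\Psi(x))=\Psi(cx)$. These maps form an analytic group, which is admissible because
$$Dg_c(\Psi(x))=\big(cI+c^3D^2p(x)\big)\big(I+D^2p(x)\big)^{-1}.$$

**Proposition 3.1.** *Let $G$ be the product of $\lfloor d/2\rfloor$ copies of this group, acting on orthogonal planes of $\mathbb R^d$. No element of $G$ other than the identity belongs to a convex group of gradients of convex functions.*

*Proof.* Suppose that $g$ belongs to such a group. Then $g\circ((1-s)\mathrm{id}+sg)$ has a symmetric Jacobian for $0\le s\le1$. Hence $Dg(y)$ commutes with $Dg(y')$ for all $y'\in[y,g(y)]$. This property passes to each planar factor $g_c$ of $g$.

If $c\ne1$, the matrix $Dg_c(\Psi(x))$ has the same eigenspaces as $D^2p(x)$. Moreover, $D^2p(x)$ commutes with $D^2p(0,1)$ only when $x_1=0$. The segment from $\Psi(0,1)$ to $\Psi(0,c)$ would then lie on the curve $\Psi(0,z)=(z^3,z+z^3)$, which contains no segment. ∎

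Any convex homogeneous polynomial on $\mathbb R^d$ yields an admissible flow in the same way. We now bound the number of such exceptional directions that a group can contain.

## 4 Dual description of the eigenvalues

### 4.1 Eigenvalues as linear functionals

For $g,h\in G$, the matrix $Dh(x)Dg(x)^{-1}=D(hg^{-1})(g(x))$ is symmetric. The matrices $Dg(x)$ therefore commute, and they generate an algebra $\mathcal A(x)$ of symmetric matrices. The chain rule gives $\mathcal A(g(x))=\mathcal A(x)$.

The dimension $m\le d$ of $\mathcal A(x)$ is lower semicontinuous, so it is locally constant on a dense open set. We work near a point of that set. Let $E_1,\dots,E_m$ be the joint eigenspaces and $P_1,\dots,P_m$ the orthogonal projections onto them. They are smooth, because a generic linear combination of Jacobians has exactly $m$ distinct eigenvalues. We write $z_i=P_iz$ and
$$V(x)=\{X(x):X\in\mathfrak g\},\qquad V_i=P_iV .$$
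We have $V(g(x))=Dg(x)V(x)$. Hence $P_i$ and $V_i$ are constant along $t\mapsto g_t(x)$ for small $t$, and $\partial_XP_i=0$ for $X\in\mathfrak g$. Differentiating $\mathrm{Ad}_{g_t}Y$ shows that $[X,Y](x)\in V(x)$ for $X,Y\in\mathfrak g$.

Let $\mathcal M$ be the closed linear span of $G$ in $C^\infty(\Omega,\mathbb R^d)$. It is stable under $\Psi\mapsto\Psi\circ g$. It is therefore stable under $\Psi\mapsto D\Psi\,X$ for $X\in\mathfrak g$, and it contains $\mathfrak g$. On its topological dual $\mathcal M'$, put
$$(X\cdot\ell)[\Psi]=\ell[D\Psi\,X].$$
Define $\lambda_i(x)\in\mathcal M'$ by
$$D\Psi(x)=\sum_{i=1}^m\lambda_i(x)[\Psi]\,P_i(x),\qquad\Psi\in\mathcal M .$$
These $m$ functionals are distinct, positive on $G$, and equal to $1$ at $\mathrm{id}$. Their derivatives in $x$ are taken after evaluation on a fixed $\Psi$. For an isotopy with initial velocity $X$, the chain rule gives
$$\lambda_i(x)[\Psi\circ g_t]=\lambda_i(g_t(x))[\Psi]\;\lambda_i(x)[g_t],\qquad X\cdot\lambda_i=\partial_X\lambda_i+\lambda_i[X]\,\lambda_i .\tag{4.1}$$

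For $u\in E_i$ and $v\in E_j$ with $i\ne j$, set $\omega_{u,v}(w)=\langle(\partial_wP_i)u,v\rangle$. These linear forms vanish on $V$. They all vanish at $w$ if and only if $\partial_wP_i=0$ for every $i$.

Each $\Psi\in\mathcal M$ is a gradient. The $\mathcal M'$-valued form $C(u,v,w)[\Psi]=\langle(\partial_wD\Psi)u,v\rangle$ is therefore symmetric in $u,v,w$. Differentiating the spectral decomposition gives, for $u\in E_i$ and $v\in E_j$,
$$C(u,v,w)=\begin{cases}\omega_{u,v}(w)\,(\lambda_i-\lambda_j)&\text{if }i\ne j,\\ \langle u,v\rangle\,\partial_w\lambda_i&\text{if }i=j.\end{cases}\tag{4.2}$$

**Lemma 4.1.**

*(a) If $e\in E_i$ is a unit vector and $w\in E_l$ with $l\ne i$, then $\partial_w\lambda_i=\omega_{e,w}(e)(\lambda_i-\lambda_l)$.*

*(b) If $\dim E_i\ge2$ and $w\in E_i$, then $\partial_w\lambda_i=0$.*

*(c) If $\lambda_i,\lambda_j,\lambda_l$ do not lie on one affine line, then $\omega_{u,v}(w)=0$ for $u\in E_i$, $v\in E_j$, $w\in E_l$.*

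*(d) For $X,Y\in\mathfrak g$, we have $\partial_X\lambda_i\otimes Y_i=\partial_Y\lambda_i\otimes X_i$.*

*Proof.* By (4.2), statement (a) is the identity $C(e,e,w)=C(e,w,e)$. Statement (b) is the same identity with $e\in E_i$ orthogonal to $w$. Statement (c) follows from $C(u,v,w)=C(u,w,v)$. For (d), project the identity $(\partial_XD\Psi)Y=(\partial_YD\Psi)X$ onto $E_i$. ∎

### 4.2 Types of indices and lines

An index $i$ is *moving* if $V_i\ne0$. A moving index is *affine* if $\partial_X\lambda_i=0$ for all $X\in\mathfrak g$, and *nonlinear* otherwise.

Let $i$ be nonlinear. By Lemma 4.1(d), $V_i$ is spanned by a unit vector $e_i$. With $\theta_i(X)=\langle X,e_i\rangle$, we have, for $X,Y\in\mathfrak g$,
$$\partial_X\lambda_i=\theta_i(X)\,\lambda_i',\qquad \partial_Y\big(\theta_i(X)\big)=\lambda_i[X]\,\theta_i(Y).\tag{4.3}$$
The functional $\lambda_i'$ is nonzero and vanishes at $\mathrm{id}$, so it is independent of $\lambda_i$. We call $i$ *abelian* if, at the point considered, $\theta_i(X)=0$ implies $\lambda_i[X]=0$. Otherwise we call it *free*. Two nonlinear indices are *equivalent* if $\theta_i$ and $\theta_j$ are proportional on $V$.

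A *line* $L$ is the set of all indices $a$ such that $\lambda_a$ lies on the affine line through two given points $\lambda_i\ne\lambda_j$. These functionals span a plane $\Pi_L\subset\mathcal M'$.

- An index $a\in L$ is *steady* if $\partial_X\lambda_a\in\Pi_L$ for all $X\in\mathfrak g$.
- The line is *invariant* if $X\cdot\Pi_L\subset\Pi_L$ for all $X\in\mathfrak g$. By (4.1), a line with two steady indices is invariant.
- The line is *coupled* if $\omega_{u,v}(w)\ne0$ for some $u\in E_a$, $v\in E_b$ and $w\in V_l$, where $a\ne b$ belong to $L$. By Lemma 4.1(c), $l$ then belongs to $L$.

These properties are determined by finitely many bounded, integer-valued, lower semicontinuous functions of $x$, namely:

- the dimensions of $(\sum_{j\in J}P_j)V$, for $J\subset\{1,\dots,m\}$;
- the ranks of the families $(\lambda_j)_{j\in J}$, alone or together with $(\partial_X\lambda_i)_{X\in\mathfrak g}$;
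- the ranks of the maps $X\mapsto(X_i(x),\lambda_i[X])$;
- the indicators that $\omega$ is nonzero on $E_a\times E_b\times V_l$.

They are all locally constant on a dense open set. **For the rest of this section, $U$ is a small ball on which they are constant.**

Let $i$ and $j$ be equivalent, so that $\theta_j(X)=\rho\,\theta_i(X)$ for a nowhere vanishing function $\rho$. Differentiating this identity with (4.3) gives, at each point of $U$,
$$\theta_i(X)=0\ \Longrightarrow\ \lambda_i[X]=\lambda_j[X].\tag{4.4}$$
In particular, equivalent indices are both abelian or both free.

### 4.3 Characters and positivity

A *character* is a functional $\chi\in\mathcal M'$ such that $\chi[\mathrm{id}]=1$ and $X\cdot\chi=\chi[X]\chi$ for all $X\in\mathfrak g$. By (2.1), $\partial_t\chi[g_t]=\chi[X_t]\chi[g_t]$, so a character is determined by its restriction to $\mathfrak g$. Distinct characters are thus joint eigenvectors with distinct eigenvalues, and they are linearly independent. If $i$ is affine, then $\lambda_i$ is a character.

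The next lemma is the only step that uses positivity on the whole group.

**Lemma 4.2.** *Let $\Pi\subset\mathcal M'$ be a plane that is stable under $\mathfrak g$ and is spanned by two functionals positive on $G$. Then $\Pi$ is stable under $\ell\mapsto\ell[\,\cdot\circ g]$ for $g\in G$, and it has a basis of two characters.*

*Proof.* Let $\ell_1,\ell_2$ be a basis of $\Pi$ and let $g_t$ be an isotopy. By (2.1), the vector $(\ell_1[\Psi\circ g_t],\ell_2[\Psi\circ g_t])$ solves a linear differential equation whose coefficients are continuous and independent of $\Psi$. Hence $G$ preserves $\Pi$, and it acts continuously along isotopies.

The cone $\{\ell\in\Pi:\ell\ge0\text{ on }G\}$ is closed, convex and $G$-invariant, and it has nonempty interior. It contains no line, because the span of $G$ is dense in $\mathcal M$. It therefore has exactly two extreme rays, and by connectedness $G$ fixes each of them.

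A generator $\ell$ of such a ray satisfies $\ell[\Psi\circ g]=c(g)\ell[\Psi]$. This forces $\ell[\mathrm{id}]\ne0$, and $\ell/\ell[\mathrm{id}]$ is a character. ∎

**Lemma 4.3.** *If $j$ is affine, then $\lambda_j$ is constant on $U$.*

*Proof.* Let $w\in E_l$ with $l\ne j$, and put $\delta=\partial_w\lambda_j$. By Lemma 4.1(a), $\delta$ is a multiple of $\lambda_j-\lambda_l$. Differentiating $X\cdot\lambda_j=\lambda_j[X]\lambda_j$ gives
$$X\cdot\delta=\lambda_j[X]\,\delta+\delta[X]\,\lambda_j .$$
If $\delta\ne0$, the plane spanned by $\lambda_j$ and $\lambda_l$ is stable under $\mathfrak g$, and each $X$ has the single eigenvalue $\lambda_j[X]$ on it. This contradicts Lemma 4.2, so $\delta=0$.

For $w\in E_j$, use Lemma 4.1(b) if $\dim E_j\ge2$. If $\dim E_j=1$, use $\partial_X\lambda_j=0$ for some $X$ with $X_j\ne0$. ∎

### 4.4 The moving indices of a line

**Lemma 4.4.** *A coupled line has at least two moving indices. If it has exactly two, they are nonlinear and equivalent.*

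*Proof.* Let $a\ne b$ belong to the line $L$, and let $u\in E_a$, $v\in E_b$. By Lemma 4.1(c),
$$0=\omega_{u,v}(X)=\sum_{l\in L}\omega_{u,v}(X_l),\qquad X\in\mathfrak g .\tag{4.5}$$
This proves the first claim. Suppose that $i$ and $j$ are the only moving indices of $L$. If both are nonlinear, (4.5) shows that they are equivalent.

Suppose instead that $j$ is affine. Choose $\Psi\in\mathcal M$ with $\lambda_i[\Psi]\ne\lambda_j[\Psi]$ at $x$. By Lemma 4.3, $\lambda_j[\Psi]$ is a constant, so the field $Z=D\Psi\,X-\lambda_j[\Psi]X$ belongs to $\mathcal M$. It satisfies $P_bZ=0$ on $U$ for every $b\in L\setminus\{i\}$.

Order the pair $a,b$ so that $b\ne i$. Differentiate $P_bZ=0$ along $u$ and take the inner product with $v$. Since $DZ\,u\in E_a$, we obtain
$$\sum_{l\ne b}\omega_{v,Z_l}(u)=0 .$$
The terms with $l\notin L$ vanish by Lemma 4.1(c), so only $l=i$ remains. Hence $\omega_{v,X_i}(u)=0$, and the symmetry of $C$ gives $\omega_{u,v}(X_i)=0$. By (4.5), also $\omega_{u,v}(X_j)=0$. Thus $L$ is not coupled, a contradiction. ∎

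**Lemma 4.5.** *The nonlinear indices of an invariant line are abelian and mutually equivalent.*

*Proof.* Let $\chi_1,\chi_2$ be the characters spanning $\Pi_L(x)$. For a nonlinear index $i\in L$, write $\lambda_i=(1-s)\chi_1+s\chi_2$. By (4.1) and (4.3),
$$\theta_i(X)\,\lambda_i'=s(1-s)\,(\chi_2-\chi_1)[X]\;(\chi_2-\chi_1).$$
So $\theta_i$ has the same kernel in $\mathfrak g$ as $\chi_2-\chi_1$, which proves equivalence.

By (4.1) and Lemma 4.2, $\Pi_L(g_t(x))=\Pi_L(x)$ for small $t$. This kernel is therefore the same at $g_t(x)$ as at $x$. Hence $\theta_i(X)=0$ at $x$ implies $\partial_Y(\theta_i(X))=0$ for all $Y\in\mathfrak g$. By (4.3), $i$ is abelian. ∎

**Lemma 4.6.** *Let $L$ be a line that is not invariant and has at least three moving indices. Then at most one of them is affine, and the others are mutually equivalent.*

*Proof.* At most one index of $L$ is steady, and affine indices are steady. Fix two moving indices $i,j\in L$ that are not steady, and let $k$ be any other moving index of $L$. There is a relation $\alpha_i\lambda_i+\alpha_j\lambda_j+\alpha_k\lambda_k=0$ with smooth nonzero coefficients. Differentiating it gives
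$$\alpha_i\theta_i(X)\lambda_i'+\alpha_j\theta_j(X)\lambda_j'+\alpha_k\,\partial_X\lambda_k\in\Pi_L,\qquad X\in\mathfrak g.\tag{4.6}$$

Let $O$ be a small integral manifold of $V$ through $x$. For a nonlinear index $l$, the vector $e_l$ is constant on $O$, so $\theta_l=dy_l$ with $y_l=\langle\,\cdot\,,e_l\rangle$. By (4.3), the restrictions of $\lambda_l$, $\lambda_l'$ and $\theta_l(X)$ to $O$ are functions of $y_l$ alone.

*Case 1: $k$ is steady.* Then (4.6) shows that $i$ and $j$ are equivalent. If $k$ is nonlinear, then $\lambda_k$ and $\lambda_k'$ span $\Pi_L$, so $\lambda_i$ is a combination of them with smooth coefficients. Hence $\theta_k(X)=0$ implies $\partial_X\lambda_i\in\Pi_L$, that is, $\theta_i(X)=0$. So $k$ is equivalent to $i$.

*Case 2: $k$ is not steady.* By (4.6), the forms $\theta_i,\theta_j,\theta_k$ satisfy on $V$ a linear relation with three nonzero coefficients. They are therefore all proportional, or pairwise independent. We exclude the second alternative.

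In that alternative, $(y_i,y_j,y_k)$ maps $O$ onto a surface $\Sigma$. The elements of $\mathfrak g$ descend to vector fields that span the tangent planes of $\Sigma$, and their Lie derivatives satisfy $\mathcal L_Xdy_l=\lambda_l[X]\,dy_l$. Choose nonzero functions $c_l$ such that the three forms $\eta_l=c_l\,dy_l$ have sum zero. Then
$$\mathcal L_X\eta_l=\kappa_X\,\eta_l,\qquad \kappa_X=\lambda_l[X]+\partial_X\log|c_l|,$$
where $\kappa_X$ does not depend on $l$.

There is a unique form $\gamma$ with $d\eta_l=\gamma\wedge\eta_l$ for the three indices. It satisfies $\mathcal L_X\gamma=d\kappa_X$. Multiplying the $\eta_l$ by $e^f$ replaces $\gamma$ with $\gamma+df$. Thus $d\gamma=K\,\eta_i\wedge\eta_j$ is invariant under $\mathfrak g$ and does not depend on the scaling.

We claim that $K=0$. Near a point where $K\ne0$, rescale by $|K|^{1/2}$. Then every $\kappa_X$ vanishes, so $\eta_i$, $\eta_j$ and $\gamma$ are invariant. Hence $\gamma$ is a combination of $\eta_i$ and $\eta_j$ with constant coefficients. This gives $d\gamma=\gamma\wedge\gamma=0$, a contradiction.

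We can therefore rescale so that $\gamma=0$. Then $\eta_l=du_l$, where $u_l$ is a function of $y_l$ vanishing at $x$, and $u_i+u_j+u_k=0$. Each $\kappa_X$ is a function of $y_i$ alone and also of $y_j$ alone, so it is constant. The functional $F_l=\lambda_l/c_l$ depends only on $u_l$, and (4.1) becomes
$$X\cdot F_l=\partial_XF_l+\kappa_XF_l .\tag{4.7}$$

Write $F_k=aF_i+bF_j$ with nonzero functions $a,b$. Applying both $X\cdot$ and $\partial_X$ to this identity, and comparing by (4.7), shows that $a$ and $b$ are constant. Differentiating in $u_i$ and in $u_j$ then gives $aF_i'(u_i)=bF_j'(u_j)$. So $F_i$ and $F_j$ are affine functions of their variables.

Since $\Sigma$ has dimension two, some $X\in\mathfrak g$ with $\kappa_X=0$ is nonzero on $\Sigma$. For this field the functions $\partial_Xu_l$ are constant. Exchanging $i$ and $j$ if necessary, we may assume that $\partial_Xu_i\ne0$. Write $F_i=F_i(0)+u_i\zeta$, where $\zeta\ne0$ because $i$ is nonlinear.

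The values of $\lambda_i$ on $O$ span the plane generated by $F_i(0)$ and $\zeta$. By (4.7), this plane is stable under $\mathfrak g$. On it, our field acts by $X\cdot F_i(0)=(\partial_Xu_i)\zeta$ and $X\cdot\zeta=0$. This operator is nilpotent and nonzero, which contradicts Lemma 4.2. ∎

Together, Lemmas 4.4–4.6 give the following statement.

**(L)** The nonlinear indices of a coupled line are mutually equivalent. If one of them is free, there are at least two of them, and the line has at most one affine index.

### 4.5 Coupled lines give parameters

**Lemma 4.7.** *No coupled line contains a free index.*

*Proof.* By (L), it suffices to rule out an equivalence class $I$ of free indices with at least two elements. Fix $x\in U$. Choose $Y,Z\in\mathfrak g$ such that, at $x$ and for $i\in I$,
$$\theta_i(Y)\ne0,\qquad\theta_i(Z)=0,\qquad\lambda_i[Z]\ne0.$$
The function $\beta=\theta_i(Z)/\theta_i(Y)$ does not depend on $i\in I$. At $x$ we have $\beta=0$ and $\partial_Y\beta=\lambda_i[Z]\ne0$. So there are an index $l$ and a vector $w\in V_l$ with $\partial_w\beta\ne0$.

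*Step 1: $l\in I$, and the line through $l$ and any other $i\in I$ contains an affine index.* Let $i\in I\setminus\{l\}$. Differentiate $P_iZ=\beta P_iY$ along $w$ and take the inner product with $e_i$. This gives
$$\sum_{k\ne i}\omega_{e_i,Z_k}(w)=\theta_i(Y)\,\partial_w\beta\ne0 .$$
Take $k$ with $\omega_{e_i,Z_k}(w)\ne0$. By Lemma 4.1(c), $k$ lies on the line through $i$ and $l$, and this line is coupled. Since $Z_k\ne0$, the index $k$ is moving and is not in $I$. By (L), it is affine.

If $k=l$, then $C(e_i,Z_k,w)=\langle Z_k,w\rangle\,\partial_{e_i}\lambda_k=0$ by Lemma 4.3, contrary to the choice of $k$. Hence $k\ne l$, and (L) gives $l\in I$.

*Step 2: $I$ lies on one line.* Let $k$ and $k'$ be affine indices obtained in Step 1 from two choices of $i$. By (4.4) and collinearity, at each point of $U$ both $\lambda_k$ and $\lambda_{k'}$ agree with $\lambda_l$ on the hyperplane $\ker\theta_l\subset\mathfrak g$.

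If $k\ne k'$, this hyperplane is the kernel of the constant nonzero form $(\lambda_k-\lambda_{k'})|_{\mathfrak g}$. It then contains $Z$ at every point, so $\beta$ vanishes identically, which is false. Hence $k=k'$, and $I\cup\{k\}$ lies on a single line $L$.

*Step 3: $L$ is invariant.* Let $i\in I$. By (L), no other line through $i$ is coupled. Lemma 4.1(a), with $e=e_i$, gives $\partial_v\lambda_i\in\Pi_L$ for $v\in E_a$ and every $a\ne i$. For $v\in E_i$, write $\lambda_i$ as a combination of $\lambda_k$ and some $\lambda_j$ with $j\in I\setminus\{i\}$. Since $\partial_v\lambda_j\in\Pi_L$ and $\lambda_k$ is constant, we again get $\partial_v\lambda_i\in\Pi_L$.

Thus $i$ and $k$ are steady, and $L$ is invariant. This contradicts Lemma 4.5. ∎

Let $\mathcal C$ be the union of the coupled lines.

**Proposition 4.1.** *There are linearly independent parameters $\tau_1,\dots,\tau_r$, with $r\le\lfloor d/2\rfloor$, such that*
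$$Z\cdot\lambda_a(x)=0\qquad\text{for all }x\in U,\ a\in\mathcal C,\ Z\in\ker\tau .$$

*Proof.* Let $L$ be a coupled line. A plane contains at most two characters, so by Lemma 4.4 the line has a nonlinear index $i$. By Lemma 4.7 and (L), all its nonlinear indices are abelian and equivalent.

*Step 1: at each point, $\theta_i(Z)=0$ implies $Z\cdot\lambda_a=0$ for all $a\in L$.* By (4.1) and (4.3), this holds when $a$ is nonlinear. If $L$ has two nonlinear indices, the claim follows by linearity. Otherwise $L$ has two affine indices, with characters $\chi_1$ and $\chi_2$. Then $\lambda_i=(1-s)\chi_1+s\chi_2$ with $s\ne0,1$, and $Z\cdot\lambda_i=0$ forces $Z\cdot\chi_1=Z\cdot\chi_2=0$.

*Step 2: the hyperplane $\ker\theta_i\subset\mathfrak g$ does not depend on $x\in U$.* Take $X,Y\in\mathfrak g$ with $\theta_i(Y)\ne0$ near $x$, and put $\beta=\theta_i(X)/\theta_i(Y)$. By Step 1, $X\cdot\lambda_i=\beta\,(Y\cdot\lambda_i)$. Differentiating at $x$ gives
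$$(X-\beta(x)Y)\cdot\partial_w\lambda_i=(\partial_w\beta)\,(Y\cdot\lambda_i),$$
and $Y\cdot\lambda_i\ne0$ because $i$ is nonlinear.

Let $w\in E_l$ with $l\ne i$. By Lemma 4.1(a), either $\partial_w\lambda_i=0$, or the line through $i$ and $l$ is coupled and Step 1 applies to it. In both cases the left-hand side vanishes, so $\partial_w\beta=0$. For $w\in E_i$, use Lemma 4.1(b) if $\dim E_i\ge2$. If $\dim E_i=1$, use $\partial_Y\beta=\lambda_i[X-\beta(x)Y]=0$.

Hence $\beta$ is locally constant. Fix $x_*\in U$ and put $\tau_L(X)=\theta_i(X)(x_*)$. Then $\theta_i(X)=\tau_L(X)f$ on $U$, for a nowhere vanishing function $f$.

*Step 3: $\tau_L$ is a parameter.* Let $g=g_t$ with $t$ small. Evaluating $\mathrm{Ad}_gX$ at $g(x)$ gives
$$\tau_L\circ\mathrm{Ad}_g=c(g)\,\tau_L,\qquad c(g)=\lambda_i(x)[g]\,f(x)/f(g(x)).$$
By (C), the first identity holds on all of $G$, for some homomorphism $c$.

Choose $Y$ with $\tau_L(Y)=1$, so that $f=\theta_i(Y)$. Since $i$ is abelian, (4.3) gives $\partial_Xf=\tau_L(X)\lambda_i[Y]f=\lambda_i[X]f$. Thus $c$ has zero derivative along every isotopy, and $c=1$.

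*Step 4: counting.* Fix $x\in U$ and put $\mathfrak k_a=\{X\in\mathfrak g:X\cdot\lambda_a(x)=0\}$. For $a\in L$, Step 1 shows that $\mathfrak k_a$ is either $\ker\tau_L$ or $\mathfrak g$. In the second case, $\lambda_a$ is the character that vanishes on $\mathfrak g$. This happens for at most one index, and never for a nonlinear one.

By Lemma 4.4, at least two indices therefore satisfy $\mathfrak k_a=\ker\tau_L$. So there are at most $m/2\le d/2$ distinct hyperplanes $\ker\tau_L$. Take for $\tau$ a maximal independent family among the $\tau_L$. ∎

## 5 An explicit characterization of admissible groups

**Theorem 5.1.** *Let $G$ be a connected group of optimal diffeomorphisms of an open convex set $\Omega\subset\mathbb R^d$. For every $x_0$ in a dense open subset of $\Omega$, there are $r\le\lfloor d/2\rfloor$ independent parameters $\tau$ and a normal chart around $x_0$ in which every element of $G_\tau$ is coordinatewise. In particular, the commutator subgroup of $G$ is coordinatewise in this chart.*

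*Proof.* Take $U$, $\mathcal C$ and $\tau$ from Section 4, and put
$$W=V+\sum_{i\notin\mathcal C}V_i .$$
By the definition of a coupled line, $\partial_wP_a=0$ for all $w\in W$ and all $a$. Let $\mathcal A_0(x)$ be the span of the $P_i(x)$ with $i\notin\mathcal C$. It maps $W(x)$ into itself. Consider the vector space
$$\mathfrak p=\{Z\in C^\infty(U,\mathbb R^d):\ Z(x)\in W(x)\text{ and }DZ(x)\in\mathcal A_0(x)\text{ for all }x\in U\}.$$

*Step 1: $g-\mathrm{id}\in\mathfrak p$ for every $g\in G_\tau$.* Let $g_t$ be an isotopy with $\tau(X_t)=0$. For $a\in\mathcal C$, (2.1) and Proposition 4.1 give
$$\partial_t\lambda_a[g_t]=(X_t\cdot\lambda_a)[g_t]=0 .$$
Hence $Dg_t-I\in\mathcal A_0$ on $U$. It follows that $\partial_tg_t(x)=Dg_t(x)X_t(x)\in W(x)$, and we integrate in $t$. This argument does not require $g_t(x)$ to stay in $U$.

*Step 2: if $Z,Z'\in\mathfrak p$, then $DZ'\,Z\in\mathfrak p$.* This field takes its values in $W$. Its Jacobian is $\partial_Z(DZ')+DZ'\,DZ$, which belongs to $\mathcal A_0$ because $\partial_ZP_i=0$.

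*Step 3: construction of the chart.* Let $\mathfrak p(x)=\{Z(x):Z\in\mathfrak p\}$. Its dimension $k$ is locally constant on a dense open subset of $U$, in which we take $x_0$. By Step 2, the distribution $\mathfrak p(x)$ is integrable near $x_0$, and its leaves are open subsets of affine subspaces. The projections $P_i$ are constant on these leaves.

The elements of $\mathfrak p$ are gradients, so $\mathfrak p(x)^\perp$ is also integrable. Let $S$ be a small connected integral manifold of it through $x_0$. For $Z\in\mathfrak p$, the symmetric matrix $DZ$ preserves $\mathfrak p(x)$, and hence it preserves $TS$. Thus $Z|_S$ is a parallel normal field.

As $y$ ranges over the affine leaf through $x_0$, the matrices $DZ(y)$ belong to the commutative algebra $\mathcal A(x_0)$ and preserve $\mathfrak p(x_0)$. Choose $\xi_1,\dots,\xi_k\in\mathfrak p$ whose values at $x_0$ form an orthonormal basis of common eigenvectors in $\mathfrak p(x_0)$. Being parallel, they are orthonormal along $S$. After shrinking $S$, they define a normal chart $\Phi$. The maps $\Phi(p,\cdot)$ parametrize the affine leaves, and the submanifolds $\Phi(S,t)$ are orthogonal to them.

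Let $Z=\nabla f\in\mathfrak p$. Then $f(\Phi(p,t))$ is a function $F(t)$ that does not depend on $p$, and
$$Z(\Phi(p,t))=\sum_j\partial_jF(t)\,\xi_j(p).$$
Taking $p=x_0$ shows that $D^2F$ is diagonal, so $\partial_jF$ depends only on $t_j$. For $Z=g-\mathrm{id}$, this is (1.1) with $h_j=t_j+\partial_jF$. Finally, $h_j'>0$ because $Dg$ is positive definite. ∎

**Theorem 5.2.** *Let $G$ be a connected analytic group of optimal diffeomorphisms of $\mathbb R^d$. There are $r\le\lfloor d/2\rfloor$ independent parameters $\tau$ and a convex group $H$ of analytic optimal diffeomorphisms such that*
$$[G,G]\subset G_\tau\subset H .$$
*For a single normal chart, all elements of $H$ satisfy (1.1) on the whole of $S\times\mathbb R^k$. The bound $\lfloor d/2\rfloor$ cannot be lowered for any $d$.*

*Proof.* Take $x_0$, $\tau$ and $\Phi$ from Theorem 5.1. Let $H$ be the set of analytic optimal diffeomorphisms that satisfy (1.1) for all $(p,t)\in S\times\mathbb R^k$.

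For $g\in G_\tau$, the function $\langle g(\Phi(x_0,t))-x_0,\xi_j(x_0)\rangle$ is analytic on $\mathbb R^k$. Near $0$ it equals $h_j(t_j)$, so it provides an analytic extension of $h_j$ to $\mathbb R$, with positive derivative. For each fixed $p$, both sides of (1.1) are then analytic in $t$ and agree near $0$. Hence $G_\tau\subset H$.

Elements of $H$ are proper maps, so their functions $h_j$ are diffeomorphisms of $\mathbb R$. Thus $H$ is stable under inversion. A composition of two elements of $H$ again has the form (1.1). By (2.2), its Jacobian is symmetric near $x_0$, and by analyticity it is symmetric everywhere. A symmetric product of two positive definite matrices is positive definite, so $H$ is a group.

A convex combination of $g,g'\in H$ has the form (1.1) and a positive definite Jacobian. It equals $((1-s)\mathrm{id}+sg'g^{-1})\circ g$, so it is bijective by Minty's theorem. Hence $H$ is convex.

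For the group of Proposition 3.1, $G_\tau$ must be trivial, which forces $r=\lfloor d/2\rfloor$. ∎

The first part of this proof shows that the same example makes the bound of Theorem 5.1 sharp.

## 6 An application to deformable models

Theorem 5.1 reduces the geometry of the model to that of measures on the line.

**Corollary 6.1.** *In the setting of Theorem 5.1, let $\mu_0$ have compact support in the chart, and let $\nu_j$ be the law of $t_j$ under $\mu_0$. For $g,\tilde g\in G_\tau$, with functions $h_j,\tilde h_j$ as in (1.1),*
$$W_2^2(g\#\mu_0,\tilde g\#\mu_0)=\sum_{j=1}^kW_2^2(h_j\#\nu_j,\tilde h_j\#\nu_j).$$

*Proof.* Since $\tilde gg^{-1}$ is optimal, the left-hand side equals $\int|g-\tilde g|^2d\mu_0=\sum_j\int|h_j-\tilde h_j|^2d\nu_j$. Increasing couplings are optimal on the line. ∎

Theorem 5.2 shows that the frozen model can always be enlarged so as to contain its barycenters. Let $\bar H$ be the closure of $H$ in the homeomorphism group. It satisfies condition (b) of Proposition 2.1.

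**Corollary 6.2.** *Let $\mathbf T$ be a random element of $G_\tau$ satisfying the moment condition of Proposition 2.1, and let $\mu_0$ have compact support. The barycenter of $\boldsymbol\mu=\mathbf T\#\mu_0$ is $\mu^*=\bar T\#\mu_0$, with $\bar T\in\bar H$. Moreover, $\boldsymbol\mu=\mathbf S\#\mu^*$ for a random $\mathbf S\in\bar H$ with $\mathbb E\,\mathbf S=\mathrm{id}$. The barycenter $\bar{\boldsymbol\mu}_n$ of $n$ independent copies of $\boldsymbol\mu$ lies in $\bar H\#\mu_0$, and*
$$\mathbb E\,W_2^2(\bar{\boldsymbol\mu}_n,\mu^*)=\frac1n\,\mathbb E\,W_2^2(\boldsymbol\mu,\mu^*).$$

*Proof.* Apply Proposition 2.1 to the law of $\mathbf T$ and to its empirical law, and take $\mathbf S=\mathbf T\circ\bar T^{-1}$. The last formula is the variance of a mean in $L^2(\mu_0)$. ∎

In two common situations, no parameter needs to be frozen.

**Corollary 6.3.** *Let $G$ be as in Theorem 5.2. If $G=[G,G]$, or if $d=2$ and $\dim\mathfrak g\ge2$, then $G$ itself lies in a convex admissible group.*

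*Proof.* The first case is immediate. If $d=2$ and some line is coupled, Lemma 4.4 shows that there are two indices, both nonlinear and equivalent. Every field in $\ker\tau$ then vanishes on $U$, and hence everywhere. This gives $\dim\mathfrak g=1$. So if $\dim\mathfrak g\ge2$, no line is coupled and $r=0$. ∎

## 7 Beyond global and analytic groups

Although the conclusion of Theorem 5.1 is local, it fails for local groups. On $\mathbb R^3$, let
$$\psi(x)=\tfrac16(x_1^3+x_2^3)+\tfrac12x_1(x_2^2+x_3^2),\qquad B(x)=D^2\psi(x),\qquad e=(1,0,0).$$
Then $B(cx+se)=cB(x)+sI$. Near a point where $B$ is positive definite, define $g_{c,s}(\nabla\psi(x))=\nabla\psi(cx+se)$ for $(c,s)$ close to $(1,0)$. The Jacobian $c^2I+csB^{-1}$ is symmetric and positive definite. So this is a local action of the affine group of the line by optimal maps.

Its commutators are the maps $g_{1,s}$. Their initial velocity $Y$ satisfies $Y=Be$ and $DY=B^{-1}$ at $\nabla\psi(x)$. When $x_2x_3\ne0$, the vector $e$ is cyclic for $B$, so a normal chart for these maps would need $k=3$. The matrices $B(x)$ would then commute with each other on an open set. This is false, because $B$ is linear in $x$ and $B(0,1,0)$ does not commute with $B(0,0,1)$.

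Some questions remain open. We do not know whether the inclusion of $[G,G]$ in a convex admissible group holds globally without analyticity. Our arguments also do not cover discrete groups or groups of nonsmooth maps. Finally, we have bounded the number of exceptional directions, but we have not classified the corresponding flows.
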